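# VARIANCE-REDUCED FEDERATED BILEVEL OPTIMIZATION WITH OPTIMAL LEADING RATE AND ERROR FLOOR UNDER ANY HONEST MAJORITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study federated bilevel optimization with $n$ clients, of which a fixed, unknown set of at most $\delta n<n/2$ is Byzantine. The lower level is strongly convex, the heterogeneity is at most $\zeta$, and the oracles are mean-squared smooth with variance $\sigma^2$. Existing single-loop methods guarantee linear speedup, the optimal error floor, or the variance-reduced rate, but each guarantees only one of these. We obtain all three for every $\delta<1/2$. Given the problem parameters and an initial gap $\Delta$, our algorithm uses $\mathcal O(K)$ rounds and $\mathcal O(N)$ samples per client, where $N\ge\max\{K,\log^2\frac1{1-2\delta}\}$. Its expected squared hypergradient is

$$\mathcal O\left(\frac{\Delta}{K}+\Big(\frac{\Delta\sigma}{nN}\Big)^{2/3}+\Big(\frac1n+\log\frac1{1-2\delta}\Big)\frac{\sigma^2}{N}+\frac{\delta\,\zeta^2}{1-2\delta}\right).$$

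The hidden constant depends only on the Lipschitz and strong convexity constants. A lower bound for all algorithms matches the last three terms whenever their sum is at most $\min\{1,\Delta\}$. The second term is the optimal attack-free rate, and it survives even if the honest majority is a single client. In that case, we show, no black-box aggregation rule can average out any noise in mean square. The algorithm avoids this obstruction by guessing which clients to trust and then certifying its answer in one round.

## 1 INTRODUCTION

In federated bilevel optimization (FBO), clients jointly tune an outer variable, such as a representation or a hyperparameter, while jointly training the model that depends on it. If some clients are Byzantine, the target is the problem defined by the set $\mathcal H$ of honest clients:

$$\min_{x}\ \Phi(x):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(x,y^\star(x)),\qquad y^\star(x):=\arg\min_y\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i(x,y).\tag{1}$$

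Li, Song & Cao (2026) proposed three single-loop algorithms for (1), and each of their guarantees has a different strength (Table 1). BR-FedBi has linear speedup in $n$. BR-FedBiM has an error floor free of sampling noise. BR-FedBiP has the variance-reduced rate.

Table 1: Bounds on $\mathbb E\|\nabla\Phi(\hat x)\|^2$ with $N$ samples per client, for fixed $\Delta$ and $\sigma$. Here $\kappa\ge\delta/(1-2\delta)$ is the robustness coefficient of the aggregator. The last three rows assume mean-squared smoothness. The lower bound is capped at $\min\{1,\Delta\}$.

| Method | Leading vanishing term | Error floor |
|---|---|---|
| BR-FedBi | $(nN)^{-1/2}$ | $\kappa(\zeta^2+\sigma^2)$ |
| BR-FedBiM | $((1/n+\kappa)/N)^{1/2}$ | $\kappa\zeta^2$ |
| BR-FedBiP | $N^{-2/3}$ | $\kappa(\zeta^2+\sigma^2)$ |
| **Theorem 3** | $(nN)^{-2/3}$ | $\frac{\delta}{1-2\delta}\zeta^2$ |
| **Lower bound (Theorem 1)** | $(nN)^{-2/3}$ | $\frac{\delta}{1-2\delta}\zeta^2$ |

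The three properties appear to conflict. Linear speedup requires each client's message to be much noisier than the target accuracy. Attackers can hide in that noise, and variance reduction makes it persist over many rounds. We therefore ask: *(i) How many samples do Byzantine clients really cost? (ii) Can one algorithm have all three properties, up to the breakdown point $\delta=1/2$?* Our answers assume a fixed set of attackers, known problem parameters, and Assumptions 1–5 below.

- **All three properties under any honest majority.** The error can be brought within $\epsilon$ of a floor of order $\delta\zeta^2/(1-2\delta)$ in $\mathcal O(\Delta/\epsilon)$ rounds. The leading sample cost per client is $\mathcal O(\Delta\sigma/(n\epsilon^{1.5}))$, with a constant independent of $\delta$ (Theorem 3).
- **The sample cost of the attackers.** They add $\sigma^2\epsilon^{-1}\log\frac1{1-2\delta}$ samples per client, in order, beyond a burn-in of $\log^2\frac1{1-2\delta}$. For small errors, this additive term, the leading term and the floor are all necessary (Theorem 1).
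- **Optimization is easier than aggregation.** No aggregation rule, even one with memory, can reduce the worst-case mean squared noise by a factor larger than $(1-2\delta)n$ (Proposition 1). Optimization nevertheless has speedup of order $n$.
- **Stability of variance-reduced noise.** Lemma 1 controls noise that is adaptively generated and correlated in time. It needs only second moments and loses no logarithmic or dimension factor.

### 1.1 RELATED WORK

**Stochastic Byzantine-resilient optimization.** The single-level floor is due to Karimireddy et al. (2022) and Allouah et al. (2023). In the nonconvex rates of Allen-Zhu et al. (2021) and Karimireddy et al. (2021), the leading term carries a factor $1/n+\delta^2$ or $1/n+\delta$. The Byzantine fraction also enters the main term of the variance-reduced method of Gorbunov et al. (2023). Shi et al. (2025) prove that such a loss is unavoidable under bounded variance for methods built on a worst-case memoryless aggregator. Our method lies outside that class. Zhang et al. (2026) recover the attack-free rate of decentralized SGD by identifying the attackers statistically. Our attackers may remain unidentifiable forever.

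**Robust estimation.** Kane et al. (2024) proposed filtering each client's entire history as one vector, with federated learning as a motivation. They treat independent trajectories and a small corrupted fraction, and lose a logarithm of the horizon. We use this viewpoint, the spectral filter (Diakonikolas et al., 2016), and the splitting step of list-decodable estimation (Diakonikolas, Kane & Kongsgaard, 2020). Our weights adapt the indefinite least-squares principle of $H^\infty$ filtering (Hassibi et al., 1999). Lemma 1 is a martingale counterpart of the i.i.d. stability theorem of Diakonikolas, Kane & Pensia (2020). Its proof uses the PAC-Bayesian method of Catoni & Giulini (2017). Generating candidates and then validating them goes back at least to Ghadimi & Lan (2013) and Charikar et al. (2017).

**Bilevel optimization.** The closest work is Li, Song & Cao (2026), which followed the nested-loop method of Abbas et al. (2024). Like them, we use the auxiliary variable of SOBA (Dagréou et al., 2022). Our clients run STORM (Cutkosky & Orabona, 2019), and our steps are normalized as in SPIDER (Fang et al., 2018).

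## 2 PRELIMINARIES

### 2.1 PROBLEM STATEMENT

Let $\delta n<n/2$ be an integer, and put $\omega:=1-2\delta\ge1/n$. The set $\mathcal H\subseteq[n]$ is fixed and unknown, with $|\mathcal H|\ge(1-\delta)n$. The server knows who sent each message.

The other clients may collude and send anything. They know all functions, all samples drawn so far (including those of the current round), and all past coins of the server. They cannot predict future samples or coins.

Honest samples are independent across clients and draws. Each sample may be evaluated at two points chosen before it is drawn. An algorithm has *sample budget* $N$ if no honest client draws more than $N$ samples. Its error is $\mathbb E\|\nabla\Phi(\hat x)\|^2$, where $\hat x$ is its output.

### 2.2 ASSUMPTIONS

Let $i\in\mathcal H$, and let $\Psi_i$ range over the four maps $\nabla f_i$, $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$. Dropping the index $i$ denotes the average over $\mathcal H$. Matrices carry the operator norm.

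**Assumption 1 (Regularity).** The function $f_i$ is differentiable with $\|\nabla_yf_i\|\le C_f$. The function $g_i$ is twice continuously differentiable, $L$-smooth, and $\mu$-strongly convex in $y$.

**Assumption 2 (Bounded variance).** A sample $\xi$ gives unbiased estimates $\Psi_i(\cdot\,;\xi)$ with $\mathbb E\|\Psi_i(x,y;\xi)-\Psi_i(x,y)\|^2\le\sigma^2$.

**Assumption 3 (Mean-squared smoothness).** We have $\mathbb E\|\Psi_i(x,y;\xi)-\Psi_i(x',y';\xi)\|^2\le L^2\|(x,y)-(x',y')\|^2$. The two Hessian estimates also satisfy $\mathbb E\|\Psi_i(x,y;\xi)z\|^2\le L^2\|z\|^2$ for all $z$.

**Assumption 4 (Dissimilarity).** At every point, $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\Psi_i-\Psi\|^2$ is at most $\zeta_f^2$ for the first map and at most $\zeta_g^2$ for the other three. We write $\zeta^2:=\zeta_f^2+\zeta_g^2$.

These conditions follow from Assumptions 1–4 and 7 of Li, Song & Cao (2026). Put $\rho:=C_f/\mu$ and $z^\star(x):=-[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^\star(x))$. For $u=(x,y,z)$ with $\|z\|\le\rho$, define

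$$\mathcal L(u):=\Phi(x)-\inf\Phi+\tfrac12\|y-y^\star(x)\|^2+\tfrac12\|z-z^\star(x)\|^2 .$$

**Assumption 5 (Initialization).** The starting point $u^1$ satisfies $\mathcal L(u^1)\le\Delta$.

The numbers $L,\mu,C_f,\sigma,\Delta$ are positive. The algorithms know them, as well as $\delta$ and $\zeta$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide constants that depend only on $(L,\mu,C_f)$.

The local SOBA direction is

$$D_i(u):=\big(\nabla_xf_i+\nabla^2_{xy}g_i\,z,\ \ \nabla_yg_i,\ \ \nabla^2_{yy}g_i\,z+\nabla_yf_i\big).$$

Let $D_i(u;\xi)$ be its sampled version and $D$ its honest average. For $\|z\|,\|z'\|\le\rho$, Assumptions 2–4 and the triangle inequality give

$$\begin{gathered}\mathbb E\|D_i(u;\xi)-D_i(u)\|^2\lesssim\sigma^2,\qquad \mathbb E\|D_i(u;\xi)-D_i(u';\xi)\|^2\lesssim\|u-u'\|^2,\\ \sum_{i\in\mathcal H}\|D_i(u)-D(u)\|^2\lesssim n\zeta^2.\end{gathered}\tag{2}$$

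We use three standard facts (Ghadimi & Wang, 2018; see also Li, Song & Cao, 2026, Lemma 4). First, $\|z^\star\|\le\rho$. Second, $y^\star$, $z^\star$ and $\nabla\Phi$ are $M$-Lipschitz for some $M=M(L,\mu,C_f)$. Third,

$$D(x,y^\star(x),z^\star(x))=(\nabla\Phi(x),0,0).\tag{3}$$

By (2), we may enlarge $M$ so that $D$ is also $M$-Lipschitz on $\{\|z\|\le\rho\}$.

## 3 LOWER BOUNDS

The rate that governs the problem is

$$\mathcal R(N):=\Big(\frac{\Delta\sigma}{nN}\Big)^{2/3}+\Big(\frac1n+\log\frac1\omega\Big)\frac{\sigma^2}{N}+\frac\delta\omega\,\zeta^2 .$$

**Theorem 1.** *Let $N\ge\max\{1,\log^2(1/\omega)\}$. Consider any randomized algorithm with sample budget $N$ and any number of rounds. There are a problem satisfying Assumptions 1–5, in some dimension, and an attack such that*

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\gtrsim\min\{1,\Delta,\mathcal R(N)\}.$$

**Remark 1.** The terms containing $nN$ are the attack-free bound of Arjevani et al. (2023) for the pooled samples. The floor follows from the known indistinguishability argument, applied at each level. The logarithmic term needs a separate construction. It is of order $\delta\sigma^2/N$ for small $\delta$, and never exceeds $\sigma^2\log(n)/N$.

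The usual route to a matching upper bound is an accurate aggregation rule. Near the breakdown point, this route is closed.

**Proposition 1.** *Suppose that in round $t\le T$ every honest client reports an unknown number $m_t$ plus independent $\mathcal N(0,\sigma^2)$ noise. For every randomized estimator $\hat m$ based on all reports,*

$$\sup_{m,\ \mathcal H,\ \text{attack}}\ \frac1T\sum_{t=1}^T\mathbb E(\hat m_t-m_t)^2\ \ge\ \frac{\sigma^2}{(1-2\delta)n}.$$

If the honest majority is one client, the right-hand side is $\sigma^2$. Both results are proved in Appendix A.

## 4 SINGLE-LOOP VARIANCE-REDUCED ALGORITHM

Proposition 1 leaves room for an aggregator that is very accurate with constant probability. This section builds a single-loop method, Guess-FedBi, around such an aggregator.

### 4.1 DESCRIPTION OF GUESS-FEDBI

The inputs are a length $T$ and a batch size $b$. With a sufficiently large constant $C_0=C_0(L,\mu,C_f)$, set

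$$\gamma:=\min\Big\{\sqrt{\tfrac\Delta T},\ \big(\tfrac{\Delta^2nb}{\sigma T^2}\big)^{1/3}\Big\},\qquad \alpha:=\min\Big\{1,\ \max\big\{\tfrac\gamma\sigma,\tfrac1T\big\}\Big\},$$

$$\lambda:=C_0\Big(\frac{\sigma^2}{b}\Big(1+\frac{\alpha T}{\delta n+1}\Big)+T\zeta^2\Big),\qquad r:=10\sqrt\lambda,\qquad \Lambda:=3\cdot10^4\,n\lambda .$$

Each round $t=1,\dots,T$ has four steps.

**Local estimation.** In round 1, honest client $i$ sends the average $v_i^1$ of $\lceil b/\alpha\rceil$ samples of $D_i(u^1;\xi)$. In later rounds it draws $b$ fresh samples and sends

$$v_i^t:=\bar D_i^t(u^t)+(1-\alpha)\big(v_i^{t-1}-\bar D_i^t(u^{t-1})\big),\tag{4}$$

where $\bar D_i^t$ is the average of $D_i(\cdot\,;\xi)$ over these samples. Let $X^t:=[v_1^t,\dots,v_n^t]$ collect all $n$ reports, and let $h_i^t:=(v_i^1,\dots,v_i^t)$ be the history of client $i$.

**Filtering.** The server keeps trust levels $c\in[0,1]^n$. They start at one and are carried from round to round. Let $\bar h$ be the $c$-weighted mean of the histories, and put

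$$\mathrm{Sc}_t(c):=\sum_ic_i(h_i^t-\bar h)(h_i^t-\bar h)^\top.$$

While $\|\mathrm{Sc}_t(c)\|>\Lambda$ and $\sum_ic_i\ge n/3$, the server repeats the following.

1. Take a unit top eigenvector $a$ of $\mathrm{Sc}_t(c)$, and set $a_i:=\langle a,h_i^t\rangle$.
2. Let $q_-$ be the least $q$ with $\sum_{a_i\le q}c_i\ge n/3$. Let $q_+$ be the greatest $q$ with $\sum_{a_i\ge q}c_i\ge n/3$.
3. *Split.* If $q_+-q_->2r$, choose $\{i:a_i\le q_-\}$ or $\{i:a_i\ge q_+\}$ by a fair coin. Set the trust of the chosen set to zero.
4. *Shrink.* Otherwise, multiply each positive $c_i$ by $1-(a_i-q_-)^2/\max_{j:c_j>0}(a_j-q_-)^2$.

Call the result $c^t$. If $\sum_ic_i^t<n/3$, the server *gives up* and uses $\hat D^s=0$ for all $s\ge t$.

**Aggregation.** Let $\mathcal W_t$ be the set of $w\in\mathbb R^n$ that sum to one and vanish wherever $c^t$ does. Put $\|w\|_t^2:=\sum_{i:c_i^t>0}w_i^2/c_i^t$. The server computes

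$$w^t:=\arg\min_{w\in\mathcal W_t}\Big\{2\Lambda\|w\|_t^2-\sum_{s<t}\|X^sw-\hat D^s\|^2\Big\},\qquad \hat D^t:=X^tw^t.\tag{5}$$

Despite the minus sign, this quadratic is strictly convex (Lemma 4).

**Update.** Let $d:=\hat D^t/\|\hat D^t\|$, with $0/0:=0$. Let $\Pi$ be the projection onto the ball of radius $\rho$. Set

$$x^{t+1}=x^t-\gamma d_x,\qquad y^{t+1}=y^t-\gamma\eta_yd_y,\qquad z^{t+1}=\Pi(z^t-\gamma\eta_zd_z),\tag{6}$$

where $\eta_z:=(12M^2+1)/\mu$ and $\eta_y:=\eta_z(1+M^2/\mu^2)/2$.

The output $\hat u$ is drawn uniformly from $u^1,\dots,u^T$ after the last round.

**Cost.** Each honest client draws at most $2bT$ samples. Each pass of the filter sets at least one more trust level to zero, so a run has at most $n$ passes. The server does not store histories. It needs only the $n\times n$ matrix $\sum_s(X^s)^\top X^s$ and the vector $\sum_s(X^s)^\top\hat D^s$.

### 4.2 CONVERGENCE ANALYSIS

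**Theorem 2.** *Let $\delta<1/2$ and let Assumptions 1–5 hold. Under any attack, with probability at least $0.3$,*

$$\|D(\hat u)\|^2\lesssim\frac\Delta T+\Big(\frac{\Delta\sigma}{nbT}\Big)^{2/3}+\Big(\frac1n+\delta\Big)\frac{\sigma^2}{bT}+\delta\zeta^2 .$$

*Moreover, $\|\nabla\Phi(x)\|\lesssim\|D(u)\|$ for every $u=(x,y,z)$ with $\|z\|\le\rho$.*

**Why the speedup survives.** Regard the noise in a client's history as one random vector. Recursion (4) is a low-pass filter. It reduces the trace of the covariance from order $T\sigma^2/b$ to $\alpha T\sigma^2/b$, while the operator norm stays of order $\sigma^2/b$. Noise contributes to the cumulative aggregation error through the trace divided by $n$, plus $\delta$ times the operator norm. The factor $\delta$ is thus paid once per run, not once per round. The proof is in Appendices B and C.

## 5 ACHIEVING THE OPTIMAL ERROR IN EXPECTATION

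### 5.1 CERTIFYING A CANDIDATE

The hypergradient is nonlinear in the clients' functions, but $D(u)$ is a plain average. By the second part of Theorem 2, the pair $(y,z)$ is therefore a certificate of stationarity for $x$ that can be checked in one round.

**The score.** Given $u$ and a size $m$, the server obtains an estimate $s$ of $\|D(u)\|$ from fresh samples.

- If $\delta\le1/4$, each client sends an average of $m$ samples of $D_i(u;\xi)$. In each coordinate, the server discards the $\delta n$ largest and $\delta n$ smallest values and averages the rest. The score $s$ is the norm of the result.
- If $\delta>1/4$, put $p:=\lceil\log(2/\omega)\rceil$. Each client forms $2p-1$ independent averages of $\lceil m/p\rceil$ samples and sends the median of their norms. The score $s$ is a median of the $n$ reports.

**Algorithm procedure.** Cert-FedBi takes positive integers $K$ and $b$. Put $N:=bK$ and $\epsilon_\star:=\Delta/K+\mathcal R(N)$. For $j=1,\dots,\lfloor\sqrt K\rfloor$:

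1. Run Guess-FedBi afresh from $u^1$, with length $T_j:=\lceil K/j^2\rceil$ and batch size $b$. Call the output $\hat u_j$.
2. Compute the score $s_j$ of $\hat u_j$ with $m=bT_j$.
3. If $s_j\le C_3\,j\sqrt{\epsilon_\star}$, return the $x$-part of $\hat u_j$. The constant $C_3$ is fixed in Appendix D.

If no candidate is accepted, return $x^1$.

### 5.2 CONVERGENCE ANALYSIS

**Theorem 3.** *Let $\delta<1/2$, let Assumptions 1–5 hold, and let $N=bK\ge\log^2(1/\omega)$. Cert-FedBi uses at most $4K$ rounds and has sample budget $16N$. Under any attack, it makes at most five runs in expectation, and*

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\lesssim\frac\Delta K+\Big(\frac{\Delta\sigma}{nN}\Big)^{2/3}+\Big(\frac1n+\log\frac1{1-2\delta}\Big)\frac{\sigma^2}N+\frac{\delta\,(\zeta_f^2+\zeta_g^2)}{1-2\delta}.$$

Taking $K\asymp\Delta/\epsilon$ and solving for $b$ gives the complexity.

**Corollary 1.** *Under Assumptions 1–5, for $\delta<1/2$ and $0<\epsilon\le\Delta$, error $\epsilon+\mathcal O(\delta\zeta^2/\omega)$ is attained in $\mathcal O(\Delta/\epsilon)$ rounds with sample budget*

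$$\mathcal O\left(\frac{\Delta\sigma}{n\,\epsilon^{1.5}}+\frac{\Delta+\sigma^2\big(1/n+\log(1/\omega)\big)}{\epsilon}+\log^2\frac1\omega\right).$$

Since $\mathcal R(16N)\ge\mathcal R(N)/16$, Theorems 1 and 3 also give optimality.

**Corollary 2.** *In the setting of Theorem 3, suppose $\Delta/K\le\mathcal R(N)\le\min\{1,\Delta\}$. Then the minimax error with sample budget $16N$, over problems of all dimensions, is $\asymp\mathcal R(N)$, and Cert-FedBi attains it. For $b=1$, the first inequality holds once $N\ge n^2\Delta/\sigma^2$.*

**Remark 2.** Take $f_i$ independent of $y$ and $g_i=\frac\mu2\|y\|^2$. Theorem 3 then covers single-level nonconvex optimization under mean-squared smoothness.

## 6 CONCLUSION

For a fixed Byzantine minority and mean-squared smooth oracles, linear speedup, variance reduction and the optimal floor are compatible. As $\delta\to1/2$, the floor grows like $1/(1-2\delta)$ and the additive noise term grows logarithmically. The order of the leading term does not change.

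The guarantees need known parameters, full participation and persistent identities. The constants are large, and we have not optimized their dependence on the condition number. We do not claim that the term $\Delta/K$ is necessary for methods with local steps, and we report no experiments.

## REFERENCES

- Abbas et al. Byzantine-resilient bilevel federated learning. IEEE SAM, 2024.
- Allen-Zhu, Ebrahimianghazani, Li, Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Allouah, Guerraoui, Gupta, Pinot, Rizk. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023. arXiv:1912.02365.
- Catoni, Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
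- Charikar, Steinhardt, Valiant. Learning from untrusted data. STOC, 2017.
- Cutkosky, Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- Dagréou, Ablin, Vaiter, Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- Diakonikolas, Kane, Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS, 2020.
- Diakonikolas, Kane, Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
- Fang, Li, Lin, Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Ghadimi, Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
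- Ghadimi, Wang. Approximation methods for bilevel programming. Preprint, 2018.
- Gorbunov, Horváth, Richtárik, Gidel. Variance reduction is an antidote to Byzantines. ICLR, 2023.
- Hassibi, Sayed, Kailath. *Indefinite-Quadratic Estimation and Control.* SIAM, 1999.
- Kane, Diakonikolas, Xiao, Liu. Online robust mean estimation. SODA, 2024. arXiv:2310.15932.
- Karimireddy, He, Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- Karimireddy, He, Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- Li, Song, Cao. Single-loop Byzantine-resilient federated bilevel optimization. 2026.
- Shi, Peng, Yuan, Wang, Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- Zhang, Qian, Liu, Zou. Toward exact convergence in Byzantine-robust decentralized learning: a statistical identification approach. arXiv:2604.10013, 2026.

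## A PROOFS OF THE LOWER BOUNDS

### A.1 PROOF OF THEOREM 1

Let $\mathcal E$ be the worst-case error of the algorithm, and take $u^1=0$. It suffices to bound $\mathcal E$ from below by each term of $\mathcal R(N)$, capped at $\min\{1,\Delta\}$. Unless stated otherwise, $g_i=\frac\mu2y^2$ and $f_i$ does not depend on $y$. In that case $y^\star=z^\star=0$.

**Attack-free terms.** Arjevani et al. (2023, Theorem 3) prove the following, with absolute constants $c,c'>0$. Consider functions with $F(0)-\inf F\le\Delta$, and unbiased oracles with variance $\sigma^2$ and mean-squared smoothness $L$. Allow any fixed number of simultaneous queries per sample. If $\varepsilon\le c'\sqrt{L\Delta}$, then in sufficiently high dimension every randomized algorithm needs $c(\Delta L\sigma\varepsilon^{-3}+\sigma^2\varepsilon^{-2})$ samples, in the worst case, to reach $\mathbb E\|\nabla F\|\le\varepsilon$.

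Give all clients the same $F$ and the same oracle, with no attackers. The algorithm draws at most $nN$ samples in total. By Jensen's inequality,

$$\mathcal E\gtrsim\min\Big\{\Delta,\ \Big(\frac{\Delta\sigma}{nN}\Big)^{2/3}+\frac{\sigma^2}{nN}\Big\}.$$

The remaining terms vanish if $\delta=0$, so assume $\delta>0$.

**Heterogeneity.** Partition $[n]$ into sets $A,C,B$ of sizes $\delta n,\omega n,\delta n$. Let $\theta_i$ equal $\vartheta(1-\delta)/\delta$ on $A$, zero on $C$, and $-\vartheta(1-\delta)/\delta$ on $B$. On $A\cup C$ and $B\cup C$, these numbers have means $\vartheta$ and $-\vartheta$ respectively, and variance $\vartheta^2\omega/\delta$. Let all clients follow the protocol with exact oracles. The output then has the same law whichever of these two sets is $\mathcal H$.

For the upper level, take $f_i=\frac L2x^2-\theta_ix$ and $\vartheta^2=\min\{\delta\zeta_f^2/\omega,\,2L\Delta\}$. The two hypergradients are $Lx\mp\vartheta$, so $\mathcal E\ge\vartheta^2$.

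For the lower level, take $g_i=\frac\mu2y^2-\theta_iy$ and $f_i=\phi(x-y)$, where $\phi'(t)$ is $Lt/2$ clipped to $[-C_f,C_f]$. Then $\mathcal L(0)\lesssim\vartheta^2$, so we may choose $\vartheta^2\asymp\min\{\delta\zeta_g^2/\omega,\Delta\}$. The two hypergradients are $\phi'(x\mp\vartheta/\mu)$. At every $x$, one of them has magnitude at least $\min\{C_f,L\vartheta/(2\mu)\}$. Hence $\mathcal E\gtrsim\min\{1,\vartheta^2\}$.

**The logarithmic term.** We first choose $a\in(0,1/2)$ such that, with $\pi:=a/(1-a)$,

$$\Pr[\mathrm{Bin}(n,a)>\delta n]\le\tfrac14,\qquad \log\tfrac1{1-\pi}\gtrsim\log\tfrac1\omega .$$

If $\omega\ge2^{-12}$, take $a=\delta/4$. The first claim is Markov's inequality, and the second follows from $\log(1/\omega)\lesssim\delta$. Otherwise take $a=\frac12-2\sqrt\omega$. Then $\delta n-an\ge n\sqrt\omega\ge\sqrt n$, so Chebyshev's inequality gives the first claim. The second follows from $1-\pi\le8\sqrt\omega\le\omega^{1/4}$.

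Define $q$ by $(1-q)^N=1-\pi$. Since $N\ge\log(1/\omega)$, we have $q\gtrsim\log(1/\omega)/N$. Put $\vartheta^2:=\min\{\sigma^2q,2L\Delta\}$. Under the law $P_\pm$, let $\xi=\pm\vartheta/q$ with probability $q$, and $\xi=0$ otherwise. The sample loss $\frac L2x^2-\xi x$ defines an admissible homogeneous problem with hypergradient $Lx\mp\vartheta$.

Give the clients independent types $+,-,0$ with probabilities $a,a,1-2a$. A client of type $0$ receives $N$ zeros. A client of type $\pm$ receives $N$ samples from $P_\pm$, conditioned on not all being zero. Every client follows the protocol on its data.

Conditionally on the set of type-$(-)$ clients, the other clients hold independent data with law exactly $P_+^{\otimes N}$. If that set has at most $\delta n$ members, the experiment is a legal attack on the $P_+$ problem. The same holds with the signs exchanged.

Let $G$ be the event that both nonzero types have at most $\delta n$ members. Then $\Pr[G]\ge1/2$, and

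$$2\mathcal E\ge\mathbb E\big[\big((L\hat x-\vartheta)^2+(L\hat x+\vartheta)^2\big)\mathbf 1_G\big]\ge\vartheta^2\gtrsim\min\Big\{\Delta,\ \frac{\sigma^2\log(1/\omega)}N\Big\}.\qquad\square$$

### A.2 PROOF OF PROPOSITION 1

Use the sets $A,C,B$ above, and match each $i\in A$ with a client $i'\in B$. Let $\mathcal H=A\cup C$, with reports $Y_i=m+\xi_i\in\mathbb R^T$. Bars denote averages over $C$. The attackers send $Y_{i'}=2\bar Y_C-Y_i$, which they can do round by round. Define

$$m':=m+2\bar\xi_C,\qquad \xi'_j:=\xi_j-2\bar\xi_C\ \ (j\in C),\qquad \xi'_{i'}:=-\xi_i\ \ (i\in A).$$

The same reports arise if $B\cup C$ is honest with mean $m'$ and noise $\xi'$, and $A$ runs the same attack. The map $\xi\mapsto\xi'$ is orthogonal. Hence $(m,\xi)\mapsto(m',\xi')$ preserves the product of Lebesgue and Gaussian measure.

Average the risks of the two scenarios over a mean drawn uniformly from $[-H,H]^T$. Their sum is at least

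$$\mathbb E\big[(\|\hat m-m\|^2+\|\hat m-m'\|^2)\mathbf 1_{\{m'\in[-H,H]^T\}}\big]\ge2\,\mathbb E\big[\|\bar\xi_C\|^2\mathbf 1_{\{m'\in[-H,H]^T\}}\big].$$

As $H\to\infty$, the right-hand side tends to $2T\sigma^2/(\omega n)$. $\square$

## B A GENERAL STABILITY LEMMA

**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration. For $i\in\mathcal H$ and $t\le T$, let $\nu_i^t$ be $\mathcal F_t$-measurable vectors in a finite-dimensional space. Suppose that, given $\mathcal F_{t-1}$, they are independent across $i$ and centered, with $\mathbb E[\|\nu_i^t\|^2\mid\mathcal F_{t-1}]\le\varsigma_t^2$ for deterministic $\varsigma_t$. For deterministic $\ell_t\in\mathbb R^T$ and an integer $1\le k\le|\mathcal H|$, put*

$$e_i:=\sum_t\ell_t\otimes\nu_i^t,\qquad \Gamma:=\sum_t\varsigma_t^2\ell_t\ell_t^\top,\qquad \lambda_k:=\|\Gamma\|+\frac{\operatorname{tr}\Gamma}k .$$

*With probability at least $0.9$, there is a set $S\subseteq\mathcal H$ with $|\mathcal H\setminus S|\le2(k-1)$ such that, for an absolute constant $C$,*

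$$\Big\|\sum_{i\in S}e_ie_i^\top\Big\|\le Cn\lambda_k,\qquad \Big\|\sum_{i\in S}e_i\Big\|^2\le Ckn\lambda_k .$$

*Proof.* We may assume $\lambda_k>0$. Put $\tau:=n\lambda_k/k$.

**Step 1: a supermartingale.** Let $\Omega_i^t$ be the conditional covariance of $\nu_i^t$, and put $\Sigma_i:=\sum_t\ell_t\ell_t^\top\otimes\Omega_i^t$. This matrix is random, but it always satisfies $\|\Sigma_i\|\le\|\Gamma\|$ and $\operatorname{tr}\Sigma_i\le\operatorname{tr}\Gamma$.

Let $P(\theta):=1+\theta+\theta^2\ge3/4$. For a centered variable $\chi$ with variance $v$,

$$\mathbb EP(\theta+\chi)=P(\theta)+v\le P(\theta)e^{4v/3}.$$

Fix a vector $a$ and put $\theta_i:=\langle a,e_i\rangle/\sqrt\tau$. Apply the last inequality, one round at a time, to the partial sums that define $\theta_i$. The variances are predictable and the increments are conditionally independent across $i$. Therefore

$$Z(a):=\prod_{i\in\mathcal H}P(\theta_i)\exp\Big(-\frac{4a^\top\Sigma_ia}{3\tau}\Big)\quad\text{satisfies}\quad\mathbb EZ(a)\le1 .$$

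Also $\mathbb E\|e_i\|^2\le\operatorname{tr}\Gamma$. Let $\mathbb Q_0:=\mathcal N(0,I/k)$. By Markov's inequality, with probability at least $0.9$,

$$\int Z\,d\mathbb Q_0\le20\qquad\text{and}\qquad\sum_{i\in\mathcal H}\|e_i\|^2\le20\,n\operatorname{tr}\Gamma .$$

Fix such an outcome. Let $\mathbb Q$ be either $\mathcal N(0,U+I/k)$ with $U\succeq0$ and $\operatorname{tr}U=1$, or $\mathcal N(a_0,I/k)$ with $\|a_0\|=1$. In both cases $\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le k/2$ and $\mathbb E_{a\sim\mathbb Q}[a^\top\Sigma_ia]\le\lambda_k$. The change-of-measure inequality $\mathbb E_{\mathbb Q}\log Z\le\mathrm{KL}(\mathbb Q\|\mathbb Q_0)+\log\int Z\,d\mathbb Q_0$ gives, for all such $\mathbb Q$ at once,

$$\sum_{i\in\mathcal H}\mathbb E_{\mathbb Q}\log P(\theta_i)\le\tfrac43k+\tfrac12k+\log20\le5k.\tag{7}$$

**Step 2: the second moment.** Take $\mathbb Q=\mathcal N(0,U+I/k)$ and put $x_i:=e_i^\top Ue_i/(4\tau)$. Under $\mathbb Q$, the variable $\theta_i$ is a centered Gaussian with variance at least $4x_i$. So $\theta_i^2\ge x_i$ with probability at least $1/2$. Since $P(\theta)P(-\theta)\ge1+\theta^2$, symmetry and (7) give

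$$\sum_{i\in\mathcal H}\log(1+x_i)\le20k .$$

All but the $k-1$ largest $x_i$ thus satisfy $1+x_i\le e^{20}$, and hence $x_i\le e^{20}\log(1+x_i)$. Their sum is at most $20e^{20}k$.

Let $W:=\{w\in[0,1]^{\mathcal H}:\sum_i(1-w_i)\le k-1\}$. We have shown that

$$\max_U\min_{w\in W}\sum_iw_i\,e_i^\top Ue_i\le80e^{20}k\tau=80e^{20}n\lambda_k .$$

The objective is bilinear and both sets are compact and convex. By the minimax theorem, some $w\in W$ satisfies $\|\sum_iw_ie_ie_i^\top\|\le80e^{20}n\lambda_k$. The set $S:=\{i:w_i\ge1/2\}$ has the required size and satisfies the first bound.

**Step 3: the mean.** We have $(\log P)''=(3-2P)/P^2\ge-1/3$, so $\log P(\theta)\ge\theta-\theta^2/6$. Apply (7) with $\mathbb Q=\mathcal N(a_0,I/k)$. Use this bound on $S$, and $\log P\ge-1/2$ off $S$. Then

$$\frac1{\sqrt\tau}\Big\langle a_0,\sum_{i\in S}e_i\Big\rangle\le6k+\frac1{6\tau}\sum_{i\in S}\Big(\langle a_0,e_i\rangle^2+\frac{\|e_i\|^2}k\Big).$$

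By Steps 1 and 2, the right-hand side is at most an absolute constant times $k$. Maximize over $a_0$ and use $k^2\tau=kn\lambda_k$. $\square$

## C CONVERGENCE ANALYSIS FOR GUESS-FEDBI (THEOREM 2)

### C.1 PROOF OUTLINE

The proof has four parts:

1. Most honest histories form a stable set (Lemma 2).
2. The filter preserves this set with constant probability (Lemma 3).
3. The aggregated directions stay close to its weighted mean (Lemma 4).
4. The normalized steps decrease $\mathcal L$ (Lemma 5).

**Notation.** Write $h_i:=h_i^T$, $h_\star:=(D(u^1),\dots,D(u^T))$ and $c(S):=\sum_{i\in S}c_i$. Put

$$E:=\frac{\alpha T\sigma^2}{nb}+\frac{\delta\sigma^2}b+\delta T\zeta^2,\qquad\text{so that}\quad\delta\lambda\lesssim E .$$

### C.2 HONEST HISTORIES

**Lemma 2.** *If $C_0$ is large enough, then with probability at least $0.9$ there is a set $S\subseteq\mathcal H$ such that*

$$n-|S|\le1.1\,\delta n,\qquad \Big\|\sum_{i\in S}(h_i-h_\star)(h_i-h_\star)^\top\Big\|\le n\lambda,\qquad \Big\|\sum_{i\in S}(h_i-h_\star)\Big\|^2\lesssim n^2E.\tag{8}$$

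*Proof.* Let $\mathcal F_t$ contain everything up to the end of round $t$, so that $u^{t+1}$ is $\mathcal F_t$-measurable. For $i\in\mathcal H$, put $e_i^t:=v_i^t-D_i(u^t)$ and $\chi_i^t:=\bar D_i^t-D_i$. By (4), for $t\ge2$,

$$e_i^t=(1-\alpha)e_i^{t-1}+\nu_i^t,\qquad \nu_i^t:=\alpha\chi_i^t(u^t)+(1-\alpha)\big(\chi_i^t(u^t)-\chi_i^t(u^{t-1})\big).$$

Set $\nu_i^1:=e_i^1$. Given $\mathcal F_{t-1}$, the vectors $\nu_i^t$ are centered and independent across $i$.

Whatever the attackers do, $\|u^t-u^{t-1}\|\lesssim\gamma$. Moreover, either $\alpha=1$ or $\gamma\le\alpha\sigma$. By (2), we may therefore take $\varsigma_1^2\lesssim\alpha\sigma^2/b$ and $\varsigma_t^2\lesssim\alpha^2\sigma^2/b$ for $t\ge2$.

The stacked noise is $e_i=\sum_s\ell_s\otimes\nu_i^s$, where $(\ell_s)_t=(1-\alpha)^{t-s}$ for $t\ge s$ and $(\ell_s)_t=0$ otherwise. We have $\|\ell_s\|^2\le1/\alpha$. The matrix with columns $\ell_s$ has row and column sums at most $1/\alpha$, so its norm is at most $1/\alpha$. Treating $s=1$ separately and using $\alpha T\ge1$,

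$$\|\Gamma\|\lesssim\sigma^2/b,\qquad \operatorname{tr}\Gamma\lesssim\alpha T\sigma^2/b .$$

Apply Lemma 1 with $k=\lceil(\delta n+1)/20\rceil$. Then $|\mathcal H\setminus S|\le\delta n/10$, which gives the first claim. Also $k\lambda_k/n\lesssim E$.

Write $h_i-h_\star=e_i+\beta_i$, where $\beta_i$ stacks the vectors $D_i(u^t)-D(u^t)$. By (2), $\sum_{\mathcal H}\|\beta_i\|^2\lesssim nT\zeta^2$. Together with Lemma 1, this gives the second claim for large $C_0$.

Finally, $\sum_{\mathcal H}\beta_i=0$. Hence $\|\sum_S\beta_i\|^2=\|\sum_{\mathcal H\setminus S}\beta_i\|^2\lesssim\delta n^2T\zeta^2$ by Cauchy–Schwarz. Together with Lemma 1, this gives the third claim. $\square$

### C.3 AGGREGATION ERROR

**Lemma 3.** *With probability at least $0.4$, a set $S$ as in (8) exists, the server never gives up, and $n-c^T(S)\le1.2\,\delta n$.*

*Proof.* In a pass of the filter, pad $a$ with zeros to length $T$, and put $a_\star:=\langle a,h_\star\rangle$. This number is determined before the coin of that pass is tossed.

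In a split we have $q_+-q_->2r$. So $q_-<a_\star-r$ or $q_+>a_\star+r$. Call a side *far* if its inequality holds. Let $G$ be the event that there is no split, or that the first split deletes a far side. Then $\Pr[G]\ge1/2$. By Lemma 2 and a union bound, $G$ and (8) hold together with probability at least $0.4$. The rest of the argument is deterministic on this event.

By (8), at most $n\lambda/r^2=n/100$ members of $S$ satisfy $|a_i-a_\star|>r$. A far side carries trust at least $n/3$, of which more than $0.32n$ therefore lies outside $S$. Only $n-|S|<0.55n$ is initially outside $S$. So after the first split no far side can exist, and there is no second split.

We claim that in every pass, at most $1/30$ of the removed trust comes from $S$. If this has been true so far, then

$$n-c(S)\le\tfrac{30}{29}(n-|S|)\le1.2\,\delta n .$$

In particular $c(S)\ge0.4n$, and the server has not given up. Consider the next pass.

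If it is a split, the share of $S$ is at most $(n/100)/(n/3)<1/30$.

Suppose it is a shrink. The interval $[a_\star-r,a_\star+r]$ carries trust at least $0.39n$. Thus $q_-\le a_\star+r$ and $q_+\ge a_\star-r$. Since $q_+-q_-\le2r$, we get $|q_--a_\star|\le3r$. By (8),

$$\sum_{i\in S}c_i(a_i-q_-)^2\le\big(\sqrt{n\lambda}+3r\sqrt n\big)^2=961\,n\lambda .$$

On the other hand, $\sum_ic_i(a_i-q_-)^2\ge\|\mathrm{Sc}_t(c)\|>\Lambda$. The share of $S$ is at most $961/30000<1/30$. The claim follows by induction, and the lemma follows from it. $\square$

**Lemma 4.** *Until the server gives up, (5) has a unique minimizer. If it never gives up, then for all $w\in\mathcal W_T$,*

$$\sum_{t=1}^T\|\hat D^t-X^tw\|^2\le2\Lambda\Big(\|w\|_T^2-\frac1n\Big).$$

*Proof.* Let $v$ be a difference of two elements of $\mathcal W_t$, so that $\sum_iv_i=0$. Since $\|\mathrm{Sc}_t(c^t)\|\le\Lambda$, Cauchy–Schwarz gives

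$$\sum_{s\le t}\|X^sv\|^2=\Big\|\sum_iv_i(h_i^t-\bar h)\Big\|^2\le\Lambda\|v\|_t^2 .$$

Let $J_t^-$ be the objective in (5), and put $J_t(w):=J_t^-(w)-\|X^tw-\hat D^t\|^2$. By the last display, both functions are strictly convex quadratics on $\mathcal W_t$.

The subtracted term vanishes at $w^t$, and so does its gradient. Hence $w^t$ also minimizes $J_t$. Trust never increases, so $\mathcal W_t\subseteq\mathcal W_{t-1}$ and $\|w\|_t\ge\|w\|_{t-1}$ on $\mathcal W_t$. Therefore

$$\min_{\mathcal W_t}J_t=J_t^-(w^t)\ge J_{t-1}(w^t)\ge\min_{\mathcal W_{t-1}}J_{t-1}.$$

Here $c^0$ is the all-ones vector, and $J_0(w):=2\Lambda\|w\|^2$ has minimum $2\Lambda/n$ on $\mathcal W_0$. Thus $J_T\ge2\Lambda/n$ on $\mathcal W_T$, which is the assertion. $\square$

On the event of Lemma 3, take $w_i=c_i^T\mathbf 1_{\{i\in S\}}/c^T(S)$. Then $\|w\|_T^2=1/c^T(S)$, so the bound of Lemma 4 is at most $6\Lambda\delta/n\lesssim\delta\lambda$.

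Next, $\sum_S(1-c_i^T)^2\le1.2\,\delta n$. So (8) gives

$$\Big\|\sum_iw_ih_i-h_\star\Big\|\le\frac1{0.4n}\Big(\Big\|\sum_{i\in S}(h_i-h_\star)\Big\|+\sqrt{1.2\,\delta n\cdot n\lambda}\Big)\lesssim\sqrt E .$$

Put $\varepsilon_t:=\|\hat D^t-D(u^t)\|$. Combining the two estimates, with probability at least $0.4$,

$$\sum_{t=1}^T\varepsilon_t^2\lesssim E.\tag{9}$$

### C.4 DESCENT LEMMA

**Lemma 5.** *We have $\|\nabla\Phi(x)\|\lesssim\|D(u)\|$ whenever $\|z\|\le\rho$. Moreover, there are constants $c,C>0$, depending only on $(L,\mu,C_f)$, such that every step (6) satisfies*

$$\mathcal L(u^{t+1})\le\mathcal L(u^t)-c\gamma\|D(u^t)\|+C\gamma\varepsilon_t+C\gamma^2 .$$

*Proof.* Fix $u$ and write $D=D(u)$. Put

$$r_x:=\|\nabla\Phi(x)\|,\quad r_y:=\|y-y^\star(x)\|,\quad r_z:=\|z-z^\star(x)\|,\quad R^2:=r_x^2+r_y^2+r_z^2 .$$

For a vector $d=(d_x,d_y,d_z)$, define

$$Q(d):=\langle\nabla\Phi(x),d_x\rangle+\eta_y\langle y-y^\star(x),d_y\rangle+\eta_z\langle z-z^\star(x),d_z\rangle-M(r_y+r_z)\|d_x\| .$$

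Let $u^+$ be the result of step (6) from $u$ with $\|d\|\le1$. The points $y^\star$ and $z^\star$ move by at most $M\gamma\|d_x\|$. The projection does not increase the distance to $z^\star(x^+)$. Expanding the squares and using the smoothness of $\Phi$ gives

$$\mathcal L(u^+)\le\mathcal L(u)-\gamma Q(d)+C\gamma^2.\tag{10}$$

By (3), strong convexity and the Lipschitz continuity of $D$,

$$\|D_x-\nabla\Phi(x)\|\le M(r_y+r_z),\qquad \langle y-y^\star,D_y\rangle\ge\mu r_y^2,\qquad \langle z-z^\star,D_z\rangle\ge\mu r_z^2-Mr_yr_z .$$

The last inequality uses $D_z(x,y,z)=\nabla^2_{yy}g\,(z-z^\star)+D_z(x,y,z^\star)$. By Young's inequality,

$$\begin{aligned}Q(D)&\ge r_x^2-2Mr_x(r_y+r_z)-M^2(r_y+r_z)^2+\eta_y\mu r_y^2+\eta_z\mu r_z^2-\eta_zMr_yr_z\\ &\ge\tfrac12r_x^2+\Big(\eta_y\mu-6M^2-\frac{\eta_zM^2}{2\mu}\Big)r_y^2+\Big(\frac{\eta_z\mu}2-6M^2\Big)r_z^2=\tfrac12R^2 .\end{aligned}$$

The function $Q$ is positively homogeneous and $\mathcal O(R)$-Lipschitz. Hence $R\lesssim\|D\|$, which proves the first claim. By (3), also $\|D\|\lesssim R$.

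Now let $u=u^t$ and $d=\hat D^t/\|\hat D^t\|$. If $D=0$, then $Q\equiv0$ and (10) suffices. Otherwise $\|d-D/\|D\|\|\le2\varepsilon_t/\|D\|$, so

$$Q(d)\ge\frac{R^2}{2\|D\|}-\frac{\mathcal O(R)\,\varepsilon_t}{\|D\|}\ge c\|D\|-C\varepsilon_t .$$

Substituting this in (10) finishes the proof. $\square$

### C.5 PROOF OF THEOREM 2

Sum Lemma 5 over $t$, using $\mathcal L\ge0$ and $\mathcal L(u^1)\le\Delta$. On the event (9), Cauchy–Schwarz and $\alpha\le\gamma/\sigma+1/T$ give

$$\Big(\frac1T\sum_{t=1}^T\|D(u^t)\|\Big)^2\lesssim\frac{\Delta^2}{\gamma^2T^2}+\gamma^2+\frac{\gamma\sigma}{nb}+\Big(\frac1n+\delta\Big)\frac{\sigma^2}{bT}+\delta\zeta^2 .$$

By the choice of $\gamma$, each of the first three terms is at most $\Delta/T+(\Delta\sigma/(nbT))^{2/3}$. Given the run, $\|D(\hat u)\|$ is at most four times the average with probability at least $3/4$. The overall probability is at least $0.4\cdot0.75=0.3$. The second assertion is part of Lemma 5. $\square$

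## D CONVERGENCE ANALYSIS FOR CERT-FEDBI (THEOREM 3)

### D.1 ACCURACY OF THE SCORE

**Lemma 6.** *For any fixed $u$ with $\|z\|\le\rho$ and any attack, the score with size $m$ satisfies*

$$\mathbb E\big(s-\|D(u)\|\big)^2\lesssim\Big(\frac1n+\log\frac1\omega\Big)\frac{\sigma^2}m+\frac\delta\omega\zeta^2 .$$

*Proof.* We omit the argument $u$.

**Case $\delta\le1/4$.** Let $Y_i$ be the honest reports, $\bar Y$ their mean, and $\tilde Y$ the trimmed mean. In each coordinate, $\tilde Y$ lies between the average of the $\omega n$ smallest honest values and the average of the $\omega n$ largest.

By Cauchy–Schwarz, the squared deviation of an average of $\omega n$ honest values from the honest mean is at most $(|\mathcal H|-\omega n)/(\omega n)\le4\delta$ times the honest empirical variance. Summing over coordinates,

$$\|\tilde Y-\bar Y\|^2\le\frac{4\delta}{|\mathcal H|}\sum_{i\in\mathcal H}\|Y_i-D\|^2 .$$

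By (2), the expectation of the right-hand side is $\lesssim\delta(\zeta^2+\sigma^2/m)$. Also $\mathbb E\|\bar Y-D\|^2\lesssim\sigma^2/(nm)$. Since $\delta\le\log(1/\omega)$, the claim follows.

**Case $\delta>1/4$.** Let $Y_i$ be the scalar report of honest client $i$, and put $\chi_i:=|Y_i-\|D_i\||$. At least $p$ of the client's $2p-1$ averages are at distance at least $\chi_i$ from $D_i$. So $\chi_i^{2p}$ is at most the sum, over all $p$-subsets of these averages, of the product of their squared distances to $D_i$. By independence and (2),

$$\big(\mathbb E\chi_i^{2p}\big)^{1/p}\lesssim\binom{2p-1}{p}^{1/p}\frac{p\sigma^2}m\lesssim\frac{p\sigma^2}m .$$

At least $n/2-\delta n=\omega n/2$ honest reports lie weakly on each side of $s$. Hence there is a set $I\subseteq\mathcal H$, with $|I|\ge\omega n/2$, on which $|s-\|D\||\le\|D_i-D\|+\chi_i$. Average the squares over $I$ and apply the power-mean inequality:

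$$(s-\|D\|)^2\le\frac4{\omega n}\sum_{i\in\mathcal H}\|D_i-D\|^2+2\Big(\frac2{\omega n}\sum_{i\in\mathcal H}\chi_i^{2p}\Big)^{1/p}.$$

By Jensen's inequality and $(2/\omega)^{1/p}\le e$, the expectation is $\lesssim\zeta^2/\omega+p\sigma^2/m$. In this case $p\lesssim\log(1/\omega)$ and $1\le4\delta$, which gives the claim. $\square$

### D.2 PROOF OF THEOREM 3

**Resources.** We have $\sum_jT_j\le\pi^2K/6+\sqrt K\le2.65K$. Each score takes one more round, so there are at most $4K$ rounds.

Stage $j$ draws at most $4bT_j+2p$ samples per honest client. The hypothesis on $N$ gives $p\le2.7\sqrt N$. The total is at most $10.6N+5.4\sqrt{NK}\le16N$.

**Error.** Condition on the history up to the start of stage $j$. Since $T_j\ge K/j^2$, Theorem 2 and Lemma 6 provide constants $C_1,C_2$ such that

$$\Pr\big[\|D(\hat u_j)\|^2\le C_1j^2\epsilon_\star\big]\ge0.3,\qquad \mathbb E\big(s_j-\|D(\hat u_j)\|\big)^2\le C_2j^2\epsilon_\star .$$

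Set $C_3:=\sqrt{C_1}+\sqrt{10C_2}$. By Markov's inequality, stage $j$ accepts with conditional probability at least $0.3-0.1=0.2$. It is therefore reached with probability at most $0.8^{j-1}$, and the expected number of runs is at most five.

If stage $j$ accepts, then

$$\|\nabla\Phi(\hat x)\|^2\lesssim\|D(\hat u_j)\|^2\le2C_3^2j^2\epsilon_\star+2\big(s_j-\|D(\hat u_j)\|\big)^2 .$$

Given that stage $j$ is reached, the right-hand side has expectation $\lesssim j^2\epsilon_\star$. If no stage accepts, the output is $x^1$, and $\|\nabla\Phi(x^1)\|^2\le2M\Delta$ by smoothness. Summing over these possibilities,

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\lesssim\sum_{j\ge1}0.8^{\,j-1}j^2\epsilon_\star+0.8^{\lfloor\sqrt K\rfloor}\Delta\lesssim\frac\Delta K+\mathcal R(N).\qquad\square$$
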